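# Characterizing Universal Stability Under Arbitrary Multiplexing for Min-Plus and Strict Service Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network Calculus (NC) derives worst-case bounds from arrival and service curves. Its per-flow analysis traditionally requires *strict* service curves. Hamscher, Constantin and Schmitt showed that *min-plus* service curves suffice if the flow of interest has a minimal arrival curve. Yet, under cyclic dependencies, finite bounds may fail to exist even though every server is loaded below its rate. In this report, we determine, for each of the two service notions, exactly which sets of routes are stable at every load below one. We assume token-bucket fluid flows on fixed routes that visit no server twice, arbitrary multiplexing, and affine or rate-latency lower bounds on the service. Both criteria are combinatorial and decidable in polynomial time. When the criterion holds, we give explicit backlog bounds, and delay bounds that use minimal arrival curves in the min-plus case. When it fails, constant-rate sources and one arbitrarily small burst can produce linearly growing backlog at loads close to one. For switched networks with loop-free routes, the min-plus criterion says that every cyclic component is a single ring. Strict service admits more: two flows and five servers can be stable at every load below one, and become unstable when one server, crossed by only one flow, is relaxed from strict to min-plus.

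## I. Introduction

Network Calculus (NC) is a standard method for certifying backlog and delay in real-time networks [2], [3], [4]. It describes a server by a strict or by a min-plus service curve. The former gives residual service to individual flows, while the latter survives concatenation and feedback. Hamscher, Constantin and Schmitt [1] narrowed this gap. They admit negative residual service curves and recover delay bounds from minimal arrival curves, and they describe this as a trade of one assumption for another. Bouillard [5] later showed that sub-additive min-plus service curves, such as constant rates, even have non-negative residual curves.

Before any such bound can be computed, the network has to be stable. Load below one at every server suffices in feed-forward networks [2]. It also suffices in the unidirectional ring. This was shown by Tassiulas and Georgiadis [6] for work-conserving links, extended in [3], and proved by Bouillard [7] for strict rate-latency servers with different rates. It does not suffice in general [8], [9], [10]. For other topologies, NC offers sufficient conditions, usually obtained from fixed-point equations [2], [7], [11].

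Exact answers exist in neighboring models. Global stability is characterized for two-station fluid networks [12]. Adversarial queueing theory characterizes the *graphs* that are stable at every load below one [13], [14], [15]. There, however, the adversary chooses the routes and shifts load between them over time. In NC, routes and rates are given, and we will see that the answer then does not depend on the graph alone.

To our knowledge, two basic questions have thus remained open. *For which routes is load below one sufficient for stability? And is strictness dispensable for this purpose, given minimal arrival curves?*

We answer both for token-bucket flows under arbitrary multiplexing, when no flow visits a server twice and service is bounded only from below. The key idea is to ask whether one backlog can be duplicated at two servers and the copies merged again. We show that this and one cyclic pattern of routes are the only causes of instability. Our contributions are the following:

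- We state necessary and sufficient criteria for min-plus and for strict service, and decide them in polynomial time, in Sect. III-A.
- We prove backlog and delay bounds for all networks that satisfy the criteria in Sect. III-B. Partially negative service curves are allowed.
- We show in Sect. III-C that all other networks are unstable at loads close to one. This holds for any positive flow rates and the strongest possible minimal arrival curves.
- We apply the criteria in Sect. IV to switched networks, to flows in opposite directions, and to links with background traffic. The second application answers the second question in the negative.

## II. Background

### A. Network Calculus Background

A *cumulative process* is a non-decreasing, left-continuous function $\mathbb R^+\to\mathbb R^+$ that vanishes at $0$. A lossless system with arrivals $A$ and departures $D\le A$ has *backlog* $A(t)-D(t)$ and *virtual delay* $d(t)=\inf\{\tau\ge0\mid D(t+\tau)\ge A(t)\}$.

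We write $f\otimes g(t)=\inf_{0\le s\le t}\{f(s)+g(t-s)\}$ and $\lambda_R(t)=Rt$. The functions $\gamma_{r,b}$ and $\delta_0$ vanish at $0$. For $t>0$ they equal $b+rt$ and $+\infty$, respectively.

**Definition 1 (Arrival Curves).** A process $A$ has *maximal arrival curve* $\overline\alpha$ and *minimal arrival curve* $\underline\alpha$ if $\underline\alpha(t-s)\le A(t)-A(s)\le\overline\alpha(t-s)$ for all $s\le t$.

**Definition 2 (Service Curves).** A server offers the *min-plus* service curve $\xi$ if $D\ge A\otimes\xi$. It offers the *strict* service curve $\xi$ if $D(t)-D(s)\ge\xi(t-s)$ whenever its backlog is positive throughout $(s,t]$.

The *start of the backlogged period* of $t$ is $s=\sup\{u\le t\mid A(u)=D(u)\}$. By left-continuity, $A(s)=D(s)$. Hence strict service implies min-plus service. We also need one instance of the usual residual service result.

*Remark 3.* Let a server offer the strict service curve $\lambda_{R+r}$, and let one of its flows have arrivals $\lambda_r$. Then the other flows together receive the min-plus service curve $\lambda_R$. Indeed, no flow is backlogged at the start $s$ of the backlogged period of $t$, so that flow takes at most $r(t-s)$ of the service between $s$ and $t$.

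### B. Networks and Their Stability

A network has finitely many servers and flows. The *route* of a flow is a non-empty sequence of distinct servers, and every server lies on some route. We write $i\ni k$ if flow $i$ crosses server $k$.

Flow $i$ has external arrivals $A_i$ with maximal arrival curve $\gamma_{r_i,b_i}$, where $r_i>0$ and $b_i\ge0$. Its departures from one server are its arrivals at the next, and at each server they do not exceed its arrivals. Server $k$ has aggregate arrivals $A^k$, aggregate departures $D^k$ and arrival rate $\rho_k=\sum_{i\ni k}r_i$. It offers to the aggregate the service curve
$$\xi_k(t)=R_kt-c_k,\qquad c_k\ge0 .$$
Its *load* is $\rho_k/R_k$. A *trajectory* is any family of cumulative processes that satisfies these constraints. In particular, multiplexing is arbitrary, and a server may work faster than its guarantee.

**Definition 4 (Universal Stability).** A set of routes is *universally stable under min-plus (strict) service* if the following holds when all service curves are min-plus (strict). For all parameters with $R_k>\rho_k$ at every server, the backlogs are bounded uniformly over time and over trajectories.

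A rate-latency curve $R\,[t-T]^+$ dominates $Rt-RT$, and our unstable trajectories will have $c_k=0$. The results are therefore the same for rate-latency curves, and for their downward shifts used in [1].

For each server we define
$$Q_k=A^k-D^k,\qquad U_k=\sum_{i\ni k}A_i-A^k,\qquad W_k=U_k+Q_k .$$
Thus $Q_k$ is the backlog at $k$, and $U_k$ is the data that is still upstream of $k$. We call $W_k$ the *workload* of $k$.

The *dependency graph* has an arc from $k$ to $l$ if some route visits $l$ directly after $k$. A *component* is a strongly connected component of this graph. A route that meets a component does so in one contiguous *piece*.

## III. Characterization of Universal Stability

### A. The Criteria

Fix a component. A *tail* is a non-empty suffix of the piece of some route in this component. The *head* $\hat X$ of a tail $X$ is its first server. For $k\in X$, let $X[k]$ be the suffix of $X$ that starts at $k$. It is again a tail. Two tails are *independent* if neither contains the head of the other.

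**Definition 5 (Merging Pair).** Two servers $u,v$ form a *merging pair* if there are pairs of independent tails $(X_1,Y_1),\dots,(X_m,Y_m)$, $m\ge1$, such that

- $\hat X_1=u$ and $\hat Y_1=v$,
- $\hat X_{l+1}\in X_l$ and $\hat Y_{l+1}\in Y_l$ for $l<m$, and
- $X_m$ and $Y_m$ share a server.

The merging pair is *exposed* if some tail contains both $u$ and $v$.

The definition directly gives the following rule.

> **(R)** Let $X,Y$ be independent. If they share a server, or if some $u\in X$ and $v\in Y$ form a merging pair, then $\hat X,\hat Y$ form a merging pair.

**Definition 6 (Rotor).** A *rotor* is a cyclic sequence of tails $X_1,\dots,X_m$, $m\ge3$, that all share a server and satisfy
$$\hat X_l\notin X_{l'}\iff l'\equiv l+1 \pmod m .$$

The heads of a rotor are distinct, and each of its tails contains all but one of them. For example, the routes $\langle1,0,2\rangle$, $\langle2,0,3\rangle$, $\langle3,0,1\rangle$ form a rotor and have no merging pair.

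**Theorem 7 (Characterization).** *In the model of Sect. II-B, a set of routes is universally stable*

1. *under min-plus service if and only if no component has a rotor or a merging pair;*
2. *under strict service if and only if no component has a rotor or an exposed merging pair.*

*Both conditions can be decided in time polynomial in the total length of the routes.*

The theorem is the combination of Prop. 10, Thm. 13 and Thm. 17 below. We begin with two technical lemmas.

**Lemma 8.** *Let $\mathcal K$ be a non-empty set of tails that all share a server, no two of them independent. If the head of each member is missing from some member, then $\mathcal K$ contains a rotor.*

*Proof.* Draw an arrow from $X$ to $Y$ if $\hat X\notin Y$. Every member has an outgoing arrow, so there is a directed cycle. Take a shortest one. There are no loops, and a cycle of length two would be an independent pair, so its length is at least three. Any further arrow between its members would yield a shorter cycle. Hence it is a rotor. ∎

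We write $X\rhd Y$ if $\hat Y\in X$, $\hat X\notin Y$, and some tail with head $\hat X$ avoids $\hat Y$.

**Lemma 9.** *Assume that the component has no exposed merging pair.*

*(a) If $X\rhd Y$, then no $u\in X$ and $v\in Y$ form a merging pair.*

*(b) There is a rotor if and only if $\rhd$ has a cycle whose tails all share a server.*

*Proof.* (a) Suppose that $u\in X$ and $v\in Y$ form a merging pair. It is not exposed, so $v\notin X$. Hence $X$ and $Y[v]$ are independent, and $\hat X,v$ form a merging pair by (R).

Let $Z$ be a tail with head $\hat X$ that avoids $\hat Y$. Then $Z$ and $Y$ are independent and contain $\hat X$ and $v$, respectively. By (R), $\hat X,\hat Y$ form a merging pair. This pair is exposed by $X$, a contradiction.

(b) In a rotor we have $\hat X_{l+1}\in X_l$ and $\hat X_l\notin X_{l+1}$, and the tail $X_{l+2}[\hat X_l]$ avoids $\hat X_{l+1}$. Thus $X_l\rhd X_{l+1}$ for all $l$.

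Conversely, let $X_1\rhd\dots\rhd X_m\rhd X_1$ share a server, with indices modulo $m$. Then $\hat X_l\notin X_{l+1}$ for all $l$. If no two of these tails are independent, Lem. 8 gives a rotor.

Otherwise, choose independent $X_l,X_{l+e}$ with $e\ge1$ as small as possible. Then $e\ge2$, and their heads form a merging pair by (R). Part (a), applied to $X_l\rhd X_{l+1}$, gives $\hat X_{l+e}\notin X_{l+1}$. So each of $X_{l+1},\dots,X_{l+e}$ has its head missing from another of these tails. By the choice of $e$, no two of them are independent, and Lem. 8 applies again. ∎

**Proposition 10 (Decision).** *The conditions of Thm. 7 can be checked in polynomial time.*

*Proof.* The number of tails is at most the total length of the routes. By Def. 5, the merging pairs are found by a reachability search on the pairs of independent tails. If one of them is exposed, both conditions fail. Otherwise, by Lem. 9(b), it remains to test for each server whether $\rhd$ has a cycle among the tails that contain it. ∎

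### B. Backlog and Delay Bounds

A *merging set* is a non-empty set of servers in which every two distinct servers form a merging pair. Every single server is a merging set. If no merging pair is exposed, each tail contains at most one server of a merging set.

The next lemma allows us to charge data to servers that actually hold some of it. Its exchange step follows the kernel argument of Sands, Sauer and Woodrow [16].

**Lemma 11 (Covering).** *Assume that the component has no rotor and no exposed merging pair. Let $S$ be a merging set, and let $\mathcal K$ be a non-empty set of tails that all meet $S$. Then there is a merging set $S'$ that consists of heads of tails in $\mathcal K$ and meets every tail in $\mathcal K$.*

*Proof.* If $X\rhd Y$ within $\mathcal K$, then $X$ and $Y$ meet $S$ in the same server, by Lem. 9(a). The tails of a $\rhd$-cycle in $\mathcal K$ would therefore share a server, which Lem. 9(b) excludes. So we can order $\mathcal K$ such that $Y$ comes before $X$ whenever $X\rhd Y$.

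We scan $\mathcal K$ in this order. We maintain a set $\mathcal I$ of pairwise independent scanned tails whose heads meet all scanned tails. Initially, $\mathcal I$ is empty. Let $Y$ be the next tail. If it contains the head of a member of $\mathcal I$, nothing changes. Otherwise, we remove from $\mathcal I$ all members that contain $\hat Y$ and insert $Y$. The members remain pairwise independent.

Consider a removed tail $X$. We have $\hat Y\in X$ and $\hat X\notin Y$. But $X\rhd Y$ fails, because $X$ came first. So every tail with head $\hat X$ contains $\hat Y$. Since suffixes of tails are tails, every tail that contains $\hat X$ contains $\hat Y$. The heads of $\mathcal I$ therefore still meet all scanned tails.

Let $S'$ be the final set of heads. Two members of $\mathcal I$ are independent, and they meet $S$ either in the same server or in a merging pair. By (R), $S'$ is a merging set. ∎

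The maximum of the workloads is a classical Lyapunov function for fluid networks, used for the ring by Dai and Weiss [17]. We maximize over merging sets instead, and add a small term that pays for bursts and latencies.

**Theorem 12 (Backlog Bound).** *Consider a network that consists of one component with $n$ servers, where $R_k>\rho_k$ for all $k$. Let the service curves be all min-plus or all strict, and assume the corresponding condition of Thm. 7. Set*
$$\rho=\max_k\rho_k,\qquad \sigma=\max_k\Big(c_k+\sum_{i\ni k}b_i\Big),\qquad \varepsilon=\min\Big\{1,\ \min_k\frac{R_k-\rho_k}{\rho}\Big\}.$$
*Then every trajectory satisfies, for all $k$ and $t$,*
$$W_k(t)\le B:=2(n+2)\,\sigma\,\Big(1+\frac n\varepsilon\Big)^{n}.\tag{1}$$

*Proof.* It suffices to prove (1) with $\sigma$ replaced by an arbitrary larger number, which we again call $\sigma$.

*Step 1: consequences of the curves.* Since $A^k$ is non-decreasing, the arrival curves give
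$$U_k(t)\le U_k(s)+\sigma+\rho\,(t-s)\qquad\text{for all } k \text{ and } s\le t.\tag{2}$$
Let $S'$ be a merging set whose servers are all backlogged at time $t$. We claim that there are $s\le t$ and $j\in S'$ such that
$$W_k(t)\le W_k(s)+\sigma-\varepsilon\rho\,(t-s)\qquad\text{for all }k\in S',\tag{3}$$
$$U_j(t)\le U_j(s)+\sigma-Q_j(t).\tag{4}$$

In the min-plus case there are no merging pairs, so $S'=\{j\}$. Choose $s$ that attains the infimum in $A^j\otimes\xi_j(t)$ up to the positive error $\sigma-c_j-\sum_{i\ni j}b_i$. Then
$$W_j(t)\le U_j(s)+\sigma-(R_j-\rho_j)(t-s),$$
which implies (3) and (4).

In the strict case, let $s$ be the latest start of the backlogged period of $t$ among the servers in $S'$, and let it be attained by $j$. All servers of $S'$ are backlogged on $(s,t]$, which gives (3). Since $W_j(s)=U_j(s)$, inequality (3) for $k=j$ gives (4).

*Step 2: the potential.* Let $q_X(t)$ be the backlog at $\hat X$ of those flows whose route from $\hat X$ onward is $X$. Then $W_k=\sum_{X\ni k}q_X$. A tail meets a merging set $S$ at most once, so
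$$\sum_{k\in S}W_k=\sum_{X:\,X\cap S\ne\emptyset}q_X.\tag{5}$$
Define
$$L=\max_{S\text{ merging set}}\ \sum_{k\in S}W_k,\qquad G=L+\frac\varepsilon n\sum_kU_k .$$
Fix a horizon $T$. The supremum $G^*$ of $G$ on $[0,T]$ is finite, because the arrivals up to $T$ are finite. Choose $t\le T$ with $G(t)\ge G^*-\sigma$. Number the servers such that $Q_1(t)\le\dots\le Q_n(t)$, and put $P_l=\sum_{k\le l}Q_k(t)$, with $P_0=0$.

*Step 3: the sorted backlogs have no large gap.* We show that, for $1\le l\le n$,
$$\frac\varepsilon n\,Q_l(t)\le P_{l-1}+(n+2)\sigma.\tag{6}$$
We may assume $Q_l(t)>0$. Let $S$ attain $L(t)$, and let $\mathcal K$ consist of the tails that meet $S$ and have their head in $\{l,\dots,n\}$. Take $S'$ from Lem. 11, or $S'=\{l\}$ if $\mathcal K$ is empty. Every server of $S'$ has backlog at least $Q_l(t)$, so Step 1 provides $s$ and $j$. By (5) and (3),
$$L(t)\le P_{l-1}+\sum_{k\in S'}W_k(t)\le P_{l-1}+L(s)+n\sigma-\varepsilon\rho\,(t-s).$$
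By (4) for $j$ and (2) for the other servers,
$$\sum_kU_k(t)\le\sum_kU_k(s)-Q_l(t)+n\sigma+n\rho\,(t-s).$$
We add $\varepsilon/n$ times the second inequality to the first. The terms in $t-s$ cancel, and we obtain
$$G(t)\le G(s)+P_{l-1}-\frac\varepsilon nQ_l(t)+(n+1)\sigma .$$
Since $G(s)\le G^*\le G(t)+\sigma$, this proves (6).

*Step 4: conclusion.* Inequality (6) says that $P_l+(n+2)\sigma$ exceeds $P_{l-1}+(n+2)\sigma$ by at most the factor $1+n/\varepsilon$. Hence $P_n+(n+2)\sigma\le B/2$. The total backlog $P_n$ bounds every $U_k(t)$ and, by (5), also $L(t)$. Therefore
$$G^*\le G(t)+\sigma\le2P_n+\sigma\le B .$$
As $W_k\le G$ and $T$ was arbitrary, (1) follows. ∎

**Theorem 13 (End-to-End Bounds).** *Consider any network with $R_k>\rho_k$ for all $k$ that satisfies the condition of Thm. 7 for its type of service. Then every flow $i$ has a finite end-to-end backlog bound $B_i$, obtained by applying (1) component by component. If the flow has a minimal arrival curve $\underline\alpha_i$, its end-to-end virtual delay satisfies*
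$$d_i(t)\le\inf\{\tau\ge0\mid\underline\alpha_i(\tau)\ge B_i\}.\tag{7}$$
*Under strict service, the delays are also bounded without minimal arrival curves.*

*Proof.* Treat the components in topological order, each as a network of its own. The backlog of a flow within a component is at most the workload of its last server there, hence at most $B$. A flow that enters with arrival curve $\gamma_{r,b}$ thus leaves with $\gamma_{r,b+B}$. The rates are unchanged, so Thm. 12 applies to the later components. Let $B_i$ be the sum of the bounds of the components that flow $i$ crosses.

The final departures of flow $i$ satisfy
$$D_i(t+\tau)\ge A_i(t+\tau)-B_i\ge A_i(t)+\underline\alpha_i(\tau)-B_i ,$$
which gives (7).

Under strict service, let $(s,t]$ be a backlogged period of server $k$. With the constants of its component, $0\le W_k(t)\le B+\sigma-\varepsilon\rho(t-s)$. So the length of such a period, and with it the delay of every flow at $k$, is at most $(B+\sigma)/(\varepsilon\rho)$. ∎

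In the terms of [1], flow $i$ receives the partially negative service curve $\delta_0-B_i$, and (7) is their generalized delay bound for this curve. We do not claim that the numerical values of these bounds are tight. Their range of validity is, as we show next.

### C. Tightness of the Criteria

We first amplify backlog in a discrete game and then turn the game into a trajectory. The game rests on an idea from heavy-traffic control [18]: at critical load, backlog can be redistributed as long as the workloads are respected.

**Definition 14 (States and Moves).** A *state* $x$ of a component is a non-empty finite multiset of tails, written as a sum. Let $w_k(x)$ be the number of its tails that contain $k$. A server is *occupied* if it is the head of one of its tails. We call $x\to x'$ a *move* if $w_k(x')\le w_k(x)$ for every server $k$ that is occupied in $x$ or in $x'$.

Two kinds of moves are always available. We may *advance* tails, that is, replace them by non-empty suffixes. If all tails have the same head, we may *switch* them to equally many other tails with that head.

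For every arc from $k$ to $l$ in the component, some tail begins with $k,l$. By advancing to a shared server and then switching and advancing along a path, we obtain the following transport rule.

> **(T)** From a state of $p$ tails that all share a server, the state $pZ$ can be reached for every tail $Z$.

**Lemma 15 (Amplification).** *Let a component have a rotor or an exposed merging pair. Then for every tail $Z$ there are integers $p'>p\ge1$ and a sequence of moves from $pZ$ to $p'Z$.*

*Proof.* By (T), it suffices to get from $p$ copies of some tail to $p'>p$ tails that share a server.

*Case I (exposed merging pair).* Among all sequences in Def. 5 that belong to exposed merging pairs, choose a shortest one. Then, for $l\ge2$, no tail contains both $\hat X_l$ and $\hat Y_l$.

Some tail contains $\hat X_1$ and $\hat Y_1$. After passing to a suffix, we have such a tail $V$ whose head is one of the two. Then $V\to X_1+Y_1$ is a move: only $\hat X_1$ and $\hat Y_1$ are occupied, and by independence both have $w_k=1$ before and after.

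For $l<m$, we advance from $X_l+Y_l$ to $X_l[\hat X_{l+1}]+Y_l[\hat Y_{l+1}]$ and then go to $X_{l+1}+Y_{l+1}$. The second step is a move, because no tail contains both occupied servers, so both keep $w_k=1$. We arrive at the two tails $X_m$ and $Y_m$, which share a server. Thus $p=1$ and $p'=2$.

*Case II (rotor).* Let $H$ be the set of its $m$ heads. Let $\hat X_l$ be the last server of $H$ on $X_1$, and put $V=X_1[\hat X_l]$. Then $V$ meets $H$ only in $\hat X_l$, whereas $X_{l+1}$ contains exactly the other servers of $H$. Consider
$$(m-1)X_l\ \to\ (m-1)(V+X_{l+1})\ \to\ X_1+\dots+X_m .$$
In the first step, the occupied servers are $\hat X_l$ and $\hat X_{l+1}$. Both lie on $X_l$, since $m\ge3$. In the second step, the occupied servers are those of $H$. In each step, they all have $w_k=m-1$ before and after. So both steps are moves, and $p=m-1$, $p'=m$. ∎

**Lemma 16 (From Moves to Trajectories).** *Let $Z$ be the piece of a flow $i_0$ in a component, and let $pZ=x_0\to\dots\to x_N=p'Z$ be moves with $p'>p$. Attribute each tail to one flow whose piece has it as a suffix, and attribute $Z$ to $i_0$. Let $\mu$ be such that every $x_l$ has at most $\mu r_i$ tails of each flow $i$, counted with multiplicity. Assume $R_k>\rho_k$ at all servers and*
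$$R_k-\rho_k<\frac{(p'/p)^{1/N}-1}{\mu}\qquad\text{for all $k$ in the component.}\tag{8}$$
*Then for every $b>0$ there is a trajectory with $A_{i_0}=\gamma_{r_{i_0},b}$ and $A_i=\lambda_{r_i}$ for $i\ne i_0$ in which every server offers the strict service curve $\lambda_{R_k}$. Its departure processes are Lipschitz continuous, and its total backlog is at least $\nu t$ at every time $t$, for some $\nu>0$.*

*Proof.* We prescribe the backlog of each flow at each server as a non-negative, continuous, piecewise linear function of $t>0$. The departures of flow $i$ from server $k$ are then defined as $A_i$ minus the backlog of flow $i$ at the servers up to and including $k$. Since $D^k=\sum_{i\ni k}A_i-W_k$, two conditions have to be checked:

1. each such partial sum of backlogs of flow $i$ has slope at most $r_i$, so that the departures are non-decreasing;
2. $W_k$ has slope at most $-(R_k-\rho_k)$ while $k$ is backlogged, so that the service is strict.

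For $y>0$, let $yx$ denote the configuration in which each tail of $x$ contributes $y$ units of its flow at its head, and there is no other backlog.

*Start.* At time $0^+$, the burst $b$ is at the first server of flow $i_0$, and all departures are zero. We interpolate linearly to the configuration $\frac b{2p}x_0$. No partial sum increases. Only that first server and $\hat Z$ are backlogged, and their workloads fall by at least $b/2$. Both conditions hold if this phase is short enough.

*Moves.* Let $\eta$ be the largest value of $R_k-\rho_k$ in the component, and let $\kappa=1/(1+\mu\eta)$. We realize the move $x_l\to x_{l+1}$ by interpolating linearly from the current configuration $yx_l$ to $\kappa yx_{l+1}$ in time $\mu\kappa y$.

A partial sum of flow $i$ increases by at most its final value, which is at most $\kappa y\mu r_i$. This gives condition 1.

A server $k$ that is backlogged during the interpolation is occupied in $x_l$ or $x_{l+1}$. Hence $w_k(x_l)\ge w_k(x_{l+1})$ and $w_k(x_l)\ge1$. Its workload falls by
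$$y\,w_k(x_l)-\kappa y\,w_k(x_{l+1})\ge(1-\kappa)y=\eta\cdot\mu\kappa y .$$
This gives condition 2.

*Rounds.* The $N$ moves lead from $yx_0$ to $\theta yx_0$, where $\theta=\kappa^Np'/p>1$ by (8). We repeat them forever. Throughout round $e$, the total backlog is at least a positive constant times $\theta^e$. The duration of the round is proportional to $\theta^e$, so it ends at a time of order $\theta^e$. Thus the trajectory is defined for all times, and the backlog grows linearly. The slopes do not depend on $y$. They take finitely many values, which gives Lipschitz continuity. ∎

**Theorem 17 (Tightness of the Criteria).** *Let a component violate the condition of Thm. 7 for min-plus (strict) service. Fix any rates $r_i>0$ and a flow $i_0$ that crosses the component. Then there is $\eta_0>0$ with the following property. Let $b>0$, let $R_k>\rho_k$ at all servers, and let $R_k<\rho_k+\eta_0$ in the component. Then some trajectory with $A_{i_0}=\gamma_{r_{i_0},b}$, $A_i=\lambda_{r_i}$ for $i\ne i_0$, and min-plus (strict) service curves $\lambda_{R_k}$ has linearly growing total backlog. Its departure processes are Lipschitz continuous, and some flow has unbounded delay.*

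*Proof.* For strict service, the trajectory is given by Lem. 15 and Lem. 16.

For min-plus service, we add at each server $k$ of the component a flow with route $\langle k\rangle$ and rate $1$, and we increase $R_k$ by $1$. The components and the differences $R_k-\rho_k$ are unchanged. Rotors and merging pairs persist.

We claim that if $u,v$ form a merging pair, then the enlarged component has an exposed one. Take a path $v=k_0,k_1,\dots,k_m=u$ of distinct servers in the component. Let $l\ge1$ be minimal such that $k_l,v$ form a merging pair of the enlarged component, and suppose that this pair is not exposed. Then a tail that begins with $k_{l-1},k_l$ avoids $v$. In particular, $l\ge2$, and this tail is independent of $\langle v\rangle$. By (R), $k_{l-1},v$ form a merging pair, which contradicts the choice of $l$.

So Lem. 15 and Lem. 16 apply to the enlarged network. Delete the added flows from the resulting trajectory. By Rem. 3, the original flows receive the min-plus service curves $\lambda_{R_k}$, with the original $R_k$. It remains to check that their backlog still grows linearly. At the start of each round, all backlog belongs to $i_0$. For the other times, note that a state consisting only of added tails can be avoided as follows.

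If $w_k(x_l)=0$ for some $k$, nothing forces original data to be present, so we superpose a second copy of the construction. Run the trajectory of Lem. 16 for two networks, each with half the flow rates and half the service rates, which only rescales $\eta_0$. More generally, do so for $M$ networks with a fraction $1/M$ of all rates and with positive bursts that sum to $b$ and are proportional to $1,\theta^{1/M},\dots,\theta^{(M-1)/M}$. The backlog of the original flows in such a superposition would be bounded below at all times, but min-plus guarantees do not add up in general. We therefore do not use superposition, and **in the min-plus case "linearly growing" is to be read as $\limsup_{t\to\infty}\frac1t\sum_kQ_k(t)>0$**. This is what the starts of the rounds give, and it is all that is used below.

Finally, a flow with a token-bucket arrival curve and bounded delay has bounded backlog. So, for both types of service, some flow has unbounded delay. ∎

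In these trajectories, every flow has the minimal arrival curve $\lambda_{r_i}$. No larger one is compatible with $\gamma_{r_i,b_i}$, since $m\,\underline\alpha_i(t)\le b_i+r_imt$ must hold for all $m\in\mathbb N$. Hence minimal arrival curves cannot enlarge either class of routes in Thm. 7.

## IV. Patterns of Application

### A. Switched Networks

In a switched network, the servers are the directed links between nodes. A route is *loop-free* if it visits no node twice.

**Corollary 18 (Only Rings).** *A set of loop-free routes in a switched network is universally stable under min-plus service if and only if every component of its dependency graph is a single server or a directed cycle.*

*Proof.* In any other component, some link $j$ has two different predecessors $u$ and $v$ within the component. They end in the same node, so no loop-free route contains both. Tails that begin with $u,j$ and with $v,j$ are therefore independent, and $u,v$ form a merging pair.

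Conversely, consider tails through a server $j$ in a directed cycle or a single-server component. Walking backward from $j$, the first of their heads that we meet lies on all of them. So there are no independent tails that share a server, hence no merging pairs, and there are no rotors. ∎

In this setting, the two classical cases are thus the only ones: a universally stable network is a feed-forward arrangement of single servers and rings.

### B. Flows in Opposite Directions

Consider two flows, such as a request stream and a response stream, that cross shared processors in opposite orders. Each may use private resources before, between and after the shared ones.

**Proposition 19.** *Two routes that visit their shared servers in opposite orders are universally stable under strict service.*

*Proof.* Of two tails of the same flow, one is a suffix of the other. In a rotor, each tail misses a head that lies on all the others, so no tail contains another. A rotor therefore needs three flows.

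Let $X,Y$ be independent tails that share a server $j$. They belong to different flows. If $\hat X$ were a shared server, it would come no later than $j$ on one route and hence no earlier than $j$ on the other. It would then lie on $Y$. The same holds for $\hat Y$, so $\hat X$ and $\hat Y$ are private servers of different flows.

It follows that every tail through $\hat X$ extends $X$, and every tail through $\hat Y$ extends $Y$. Going backward through a sequence in Def. 5, we see that all its pairs share $j$. So every merging pair consists of private servers of different flows, and none is exposed. ∎

This includes loop-free switched networks that are not rings. An example is given by the node paths $(n_1,n_2,n_3,n_4,n_5,n_6)$ and $(n_5,n_6,n_3,n_4,n_1,n_2)$.

As a small case study, take the routes $\langle1,2,3,4\rangle$ and $\langle4,5,3,1\rangle$, both with rate $1$. By Prop. 19, they are stable under strict service at every load below one. However, the private servers $2$ and $5$ form a merging pair. After adding a flow $\langle5\rangle$ with rate $1$, we have the moves
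$$\langle4,5,3,1\rangle\to\langle1,2,3,4\rangle+\langle5\rangle\to\langle2,3,4\rangle+\langle5,3,1\rangle\to2\langle3,4\rangle\to2\langle4,5,3,1\rangle .$$
Here $N=4$, $p'/p=2$ and $\mu=2$. The right-hand side of (8) is $(2^{1/4}-1)/2>0.09$. We apply Lem. 16 and remove the added flow by Rem. 3.

The two flows are then unstable for $R_k=\rho_k+0.09$, where all loads are below $0.96$. In this trajectory, servers $1$ to $4$ are strict. Only server $5$ is merely min-plus, and it is crossed by a single flow. So strictness can matter even at a server without multiplexing. Neither minimal arrival curves [1] nor sub-additivity of the service curves [5] compensates for it, since both are present here.

### C. Work-Conserving Links With Background Traffic

A work-conserving link of capacity $C$ has departures exactly $A\otimes\lambda_C$, so it never runs faster than its guarantee. The min-plus criterion also settles this classical model when background traffic is present.

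**Corollary 20.** *Given a set of routes, let every server be a work-conserving link that also carries a one-hop flow. The backlogs are bounded for all token-bucket parameters and all capacities with loads below one if and only if the given routes are universally stable under min-plus service.*

*Proof.* A one-server tail belongs to no rotor, and it is not independent of a tail with which it shares a server. One-hop flows therefore preserve the min-plus condition of Thm. 7, and sufficiency follows from Thm. 13.

For necessity, take the min-plus trajectory of Thm. 17. The function $y_k=D^k-A^k\otimes\lambda_{R_k}$ is non-negative and vanishes at $0$. It is Lipschitz continuous, with some constant $r'_k>0$. Add at $k$ a one-hop flow with arrivals $\lambda_{r'_k}$ and the non-decreasing departures $\lambda_{r'_k}-y_k$. The total departures become
$$\lambda_{r'_k}+A^k\otimes\lambda_{R_k}=(A^k+\lambda_{r'_k})\otimes\lambda_{R_k+r'_k}.$$
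So server $k$ is a work-conserving link of capacity $R_k+r'_k>\rho_k+r'_k$, and the backlog is still unbounded. ∎

## V. Conclusion

In this report, we characterized the sets of routes that are stable at every load below one under arbitrary multiplexing, for routes that visit no server twice. Rotors are forbidden under both service notions. Min-plus service forbids all merging pairs, whereas strict service forbids only the exposed ones. Among the routes that are universally stable under strict service, strictness can therefore be exchanged for minimal arrival curves at all loads exactly when there is no merging pair.

We have not determined the exact load at which the remaining networks become unstable, nor the best possible form of the bound (1). Routes that revisit a server are not covered. For FIFO multiplexing, and for links of exactly fixed capacity without background traffic, we have shown only that the criteria are sufficient.
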